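# The Price of a Learnable Weight Function: An Exact Variance Penalty for Generative Offline Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies offline optimization with a generative model fitted to re-weighted examples, when the weight function is also chosen from the data. The PAC bound of Zhang, Zhou, Shen and Liu (2024) charges a weight function of variance $V$ a penalty of order $V^{1/4}$, which does not decay with the sample size $m$. We show that some such penalty is unavoidable once the generative loss is required to vanish at a perfect model. For objectives in $[0,1]$, the optimal penalty is exactly $V/(1+V)$. The lower bound holds for every learner that proposes new designs, even with exponentially many examples in the dimension. The matching learner does not train a weight function: it weights each example by its objective value. Its statistical error has the optimal order $m^{-1/2}$. For monotone weight functions, the penalty is still of order $V$ when $V$ is small. When $V$ is large, the fraction of a constant utility that can be guaranteed is of order $1/\log V$, and inverse-rank weights attain it.

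## 1 Introduction

Offline optimization asks for a design with a large value of an unknown objective $f$. The only information is a set of $m$ examples $(x_i,f(x_i))$, whose designs are drawn independently from an unknown distribution $p=p_{\rm data}$. Throughout, $f$ takes values in $[0,1]$, and $J(\pi)=\mathbb E_{x\sim\pi}f(x)$.

Zhang et al. (2024) approach the problem by re-weighting. A weight function $w:[0,1]\to[0,\infty)$, normalized so that $\mathbb E_p w(f)=1$, has a *target distribution*, a *utility* and a *variance*:
$$q_w=w(f)\,p,\qquad U(w)=J(q_w),\qquad V(w)=\mathbb E_p\big(w(f)-1\big)^2 .$$
Let $\{p_\theta:\theta\in\Theta\}$ be a class of diffusion models. Their Theorem 1 states that, with high probability, for all $\theta$ and all $w$ in a bounded Lipschitz class,
$$J(p_\theta)\ge \hat U(w)-c\sqrt{\hat{\mathcal L}(\theta,w)}-c'\,\hat V(w)^{1/4}-(\text{complexity and initialization terms})-O(m^{-1/8}).\tag{1}$$
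Hats denote empirical averages, and $\mathcal L$ is the weighted denoising score matching loss. A learner that maximizes (1) over $(\theta,w)$ obtains the guarantee of the best pair. It need not know in advance which target its models can represent.

Two penalties in (1) persist even when $p_\theta=q_w$ and $m\to\infty$. The variance term alone is easy to remove: for $w\le B$, the contraction principle bounds the weighted Rademacher complexity by $B$ times the unweighted one. The denoising loss, however, has a large floor even at the true score (Section 2.2). Can both be removed?

To make this precise, consider learners whose output $\hat p$ satisfies, with high probability,
$$J(\hat p)\ \ge\ \sup_{\theta,w}\big\{U(w)-\mathrm{loss}(\theta,w)-\psi(V(w))\big\}-o(1).\tag{2}$$
Here the loss is *any* quantity that vanishes when $p_\theta=q_w$, and $\psi$ is nondecreasing. The $o(1)$ term tends to zero as $m\to\infty$. It may depend on $|\Theta|$, the confidence level and the bounds on $w$, but not on the dimension.

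We show that (2) is attainable **if and only if $\psi(V)\ge V/(1+V)$ for all $V>0$**. No penalty is needed for a single weight function given in advance, so this is exactly the price of not knowing the weight function. The optimum is attained by training with the predefined weight $y\mapsto y$. In this worst-case sense, no method of training the weights can do better.

The exponent matters. By Cauchy–Schwarz, re-weighting gains at most $\sqrt V/2$ over the data. For small $V$, a penalty of order $V^{1/4}$ exceeds this gain, whereas a penalty of order $V$ is of lower order.

Section 2 collects the tools, and Section 3 gives the results and the main lower bound. Section 4 presents the optimal learner. Section 5 works out a toy example with two models, and Section 6 discusses related work. The remaining proofs are in Appendix A.

## 2 Preliminaries

The class $\Theta$ is finite, and $p$ and the models have densities with respect to a known reference measure. An *instance* is a pair $(f,p)$. A weight function $w$ is *realized* if $q_w=p_\theta$ for some $\theta$.

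A *learner* receives the class and the examples, and returns a distribution $\hat p$. It is *proper* if $\hat p$ is always a mixture of the models, which includes returning a single model. The *value* of a proper learner is $\mathbb E J(\hat p)$. Any other learner is credited only for new designs: its value is $\mathbb E[f(x)\mathbf 1\{x\notin\{x_1,\dots,x_m\}\}]$ with $x\sim\hat p$. This convention rules out simply repeating the best example.

### 2.1 Hellinger distance

Write $H(\pi,q)=\|\sqrt\pi-\sqrt q\|_2$ and $\rho(\pi,q)=\int\sqrt{\pi q}$. We use the standard inequalities $\mathrm{TV}(\pi,q)\le H(\pi,q)\le\sqrt{\mathrm{KL}(q\|\pi)}$, together with
$$\rho(q,p)^2-\rho(\pi,p)^2\le H(\pi,q).\tag{3}$$
To prove (3), write its left side as $\langle\sqrt q-\sqrt\pi,\sqrt p\rangle\langle\sqrt q+\sqrt\pi,\sqrt p\rangle$. The vectors $\sqrt q\mp\sqrt\pi$ are orthogonal and $\sqrt p$ is a unit vector. Hence the product is at most $\frac12\|\sqrt q-\sqrt\pi\|_2\|\sqrt q+\sqrt\pi\|_2\le H(\pi,q)$.

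Hölder's inequality gives $1=\mathbb E_p w\le(\mathbb E_p\sqrt w)^{2/3}(\mathbb E_p w^2)^{1/3}$. Therefore
$$1-\rho(q_w,p)^2=\operatorname{Var}_p\sqrt{w(f)}\ \le\ \frac{V(w)}{1+V(w)}.\tag{4}$$

### 2.2 Denoising diffusion probabilistic model

Let $q_t$ be the law at time $t$ of the forward process $dx_t=-\frac12\beta(t)x_t\,dt+\sqrt{\beta(t)}\,dW_t$ started from $q_w$. The denoising loss of a score model $s^\theta$ equals a term independent of $\theta$ plus the *excess loss*
$$\mathcal E(\theta,w)=\int_0^1\beta(t)\,\mathbb E_{q_t}\|s_t^\theta-\nabla\log q_t\|^2dt$$
(Vincent, 2011). The first term is the floor mentioned above. For the target $\mathcal N(0,I_d)$ and times $t\ge t_0$, it equals
$$d\int_{t_0}^1\beta(t)\big(\sigma(t)^{-2}-1\big)dt=d\log\frac{\sigma(1)^2}{\sigma(t_0)^2},\qquad \sigma(t)^2=1-e^{-\int_0^t\beta}.$$
This is about $9.1\,d$ for the schedule and cutoff used by Zhang et al.

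Under the regularity conditions of Song et al. (2021, Theorem 1), the output $p_\theta$ of the reverse diffusion satisfies $\mathrm{KL}(q_w\|p_\theta)\le\frac12\mathcal E(\theta,w)+\mathrm{KL}(q_1\|\mathcal N(0,I_d))$. Thus
$$2H(p_\theta,q_w)\le\sqrt{2\mathcal E(\theta,w)}+2\sqrt{\mathrm{KL}(q_1\|\mathcal N(0,I_d))}.\tag{5}$$
Our upper bounds are stated with $H$ and hold for any kind of model. Inequality (5) serves only to translate them into the form of (1).

### 2.3 Indistinguishable re-weightings

A *table* consists of:

- a finite set $I$ of regions and a finite set of labels in $[0,1]$;
- a distribution $P(i,y)$ with rational entries, giving every region positive mass;
- positive rational weights $w_1,\dots,w_k$ on the labels, such that each $Q_j(i,y)=w_j(y)P(i,y)$ is a probability distribution.

Define
$$v_j(i)=\sum_y y\,Q_j(y\mid i),\qquad \bar v=\max_{i\in I}\frac1k\sum_{j=1}^k v_j(i).$$
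Choose $N$ so that every $NQ_j(y\mid i)$ is an integer. On the design space $I\times[N]$, define $k$ models by $p_j(i,n)=Q_j(i)/N$.

*World $j$* is the following random instance. Independently for each $i$, choose $f(i,\cdot)$ uniformly among the labelings that use each label $y$ exactly $NQ_j(y\mid i)$ times. Then set
$$p=p_j/w_j(f).$$
The designs in region $i$ with label $y$ have total $p$-mass $Q_j(i,y)/w_j(y)=P(i,y)$. So $p$ is a probability distribution, $w_j$ is normalized, and $q_{w_j}=p_j$. In particular, $w_j$ is realized.

**Lemma 1.** *Let $b$ be the smallest positive value of $Q_j(y\mid i)$, and suppose that $\tau=4m^2/(bN)<1$.*

*(i) In every world, the law of the examples is within total variation $\tau/8$ of the following law, which does not depend on $j$. Draw $m$ region–label pairs independently from $P$, and place them at uniformly random distinct designs in their regions.*

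*(ii) The value of any learner, averaged over a uniform $j$ and over world $j$, is at most $\bar v+\tau$.*

The proof is in Appendix A.1.

We embed $I\times[N]$ in $\{0,1\}^d$, taking the largest admissible $N$ and setting $f=0$ elsewhere. For a fixed table, $\tau$ falls below any prescribed level whenever $1\le m\le c\,2^{d/2}$ with $c$ small enough. Every $[0,1]$-valued function on the cube is 1-Lipschitz. Linear interpolation extends each $w_j$ to a bounded Lipschitz function that depends only on the table.

The construction also applies to proper learners of diffusion models. Add smooth noise of norm at most $1/4$ to every design, and take a 2-Lipschitz extension of $f$ that is constant on the resulting balls. Use the exact scores of the smoothed $p_j$ as score models. Then $\mathcal E(j,w_j)=0$ in world $j$. A learner on the cube can simulate the noise, so the bound in (ii) changes only by the initialization error, which the noise schedule can make arbitrarily small.

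## 3 Main Results

Fix $\delta\in(0,1)$ and write $\ell=\log(|\Theta|/\delta)$. As a baseline, a weight function that is given in advance incurs no variance penalty.

**Proposition 1.** *Given a normalized weight function $w\le B$ and $m\ge B\ell$ examples, a proper learner achieves, with probability at least $1-\delta$,*
$$J(\hat p)\ge U(w)-2\min_\theta H(p_\theta,q_w)-\sqrt{8B\ell/m}.$$

The proof is in Appendix A.3. The situation changes when the learner has to choose among several weight functions.

**Theorem 1.** *For every $V>0$ and $\varepsilon\in(0,1)$ there are an integer $k$ and a constant $c>0$ with the following property. Whenever $1\le m\le c\,2^{d/2}$, there is a class of $k$ models on $\{0,1\}^d$ such that, for every learner, some instance has a realized weight function $w$ with*
$$V(w)\le V,\qquad U(w)\ge1-\varepsilon,\qquad \text{value of the learner}\ \le\ \frac1{1+V}+\varepsilon.$$
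*The objective is 1-Lipschitz. The function $w$ belongs to a list of $k$ bounded Lipschitz functions that depends only on $(V,\varepsilon)$ and may be revealed to the learner.*

*Proof.* Take a positive rational $\epsilon\le\varepsilon/3$, and integers $1\le s\le k$ with
$$\frac1{1+V}\le\frac sk\le\frac1{1+V}+\epsilon.$$
Let $I=\mathbb Z_k$ and $a_i=1/k$. Choose distinct labels $y_i\in[1-\epsilon,1]$ and put
$$P(i,y_i)=(1-\epsilon)a_i,\qquad P(i,0)=\epsilon a_i .$$
For nonempty $S\subseteq I$, write $a(S)=\sum_{i\in S}a_i$ and define
$$w_S(0)=1,\qquad w_S(y_i)=(1-\epsilon^2)\frac{\mathbf 1\{i\in S\}}{a(S)}+\epsilon^2.\tag{6}$$
This weight is normalized, and its target puts mass $1-\epsilon$ on the labels $y_i$. Direct calculation gives
$$V(w_S)=(1-\epsilon)(1-\epsilon^2)^2\Big(\frac1{a(S)}-1\Big),\qquad U(w_S)\ge1-2\epsilon,\qquad v_S(i)\le\frac{\epsilon^2a_i}{\epsilon a_i}=\epsilon\quad(i\notin S).\tag{7}$$

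Use the $k$ weights $w_S$ with $S$ a cyclic interval of length $s$. Each has variance at most $k/s-1\le V$. Each region lies in exactly $s$ of the intervals, so $\bar v\le s/k+\epsilon$. Choose $c$ so that $\tau\le\epsilon$. By Lemma 1, the learner's value on some instance is at most $1/(1+V)+3\epsilon$. ∎

Letting $\varepsilon\to0$ shows that (2) requires $\psi(V)\ge V/(1+V)$. A single learner attains this penalty for all $V$ at once.

**Theorem 2.** *Let $m\ge\ell$. Run Algorithm 1 of Section 4 with training weight $g=f$ and step size $\eta=\sqrt{\ell/(2m)}$. With probability at least $1-\delta$, for every $\theta$,*
$$J(\hat p)\ge J(p_\theta)-\big(1-\rho(p_\theta,p)^2\big)-\sqrt{8\ell/m}.\tag{8}$$
*On the same event, for every $\theta$ and every normalized weight function $w$,*
$$J(\hat p)\ \ge\ \underbrace{U(w)}_{\text{utility}}-\underbrace{2H(p_\theta,q_w)}_{\text{generative loss}}-\underbrace{\frac{V(w)}{1+V(w)}}_{\text{variance penalty}}-\sqrt{\frac{8\ell}{m}}.\tag{9}$$

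The proof is in Section 4. It needs no bound on $w$ and no Lipschitz condition on $f$ or $w$. An infinite class can be replaced by a finite Hellinger $\epsilon$-net, at a cost of $2\epsilon$ in (9). The order in $m$ of the last term is also optimal.

**Proposition 2.** *For every $m$ and every proper learner, there is an instance with $|\Theta|=2$ and a realized $w$ on which*
$$J(\hat p)\ge U(w)-\frac{V(w)}{1+V(w)}-\frac1{24\sqrt m}$$
*holds with probability less than $3/4$.*

The proof is in Appendix A.4.

The weights (6) are not monotone, whereas Zhang et al. observe monotone learned weights in their toy experiment. Monotonicity does not change the order of the penalty for small $V$. For large $V$, it improves the attainable fraction of the utility from at most $1/(1+V)$ to order $1/\log V$.

**Theorem 3.** *Parts (i) and (ii) hold for every learner whenever $1\le m\le c\,2^{d/2}$, with $c$ and $|\Theta|$ depending only on $V$.*

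*(i) For $0<V\le1$, some instance has a realized nondecreasing $w$ with $V(w)\le V$, while the learner's value is at most $U(w)-V/50$. Here $|\Theta|=2$, $w\le5$, and $w$ is 7-Lipschitz.*

*(ii) For $V\ge32$, some instance has a realized nondecreasing $w$ with $V(w)\le V$ and $U(w)\ge1/4$, while the learner's value is at most $21/\log V$.*

*(iii) Let $0<\gamma\le1/4$ and $\lfloor m/2\rfloor\ge\gamma^{-2}\log(2|\Theta|/\delta)$. With probability at least $1-\delta$, the inverse-rank learner of Section 4 satisfies, for every $\theta$ and every nondecreasing $w$,*
$$\sqrt{J(\hat p)+\gamma}\ \ge\ \frac{2\big(\sqrt{U(w)}-\sqrt[4]{3\gamma(1+V(w))}\big)}{\sqrt{2+\log(1+1/\gamma)}}-H(p_\theta,q_w).\tag{10}$$
*In particular, take $\gamma=1/(768(1+V))$. Then every realized nondecreasing $w$ with $V(w)\le V$ and $U(w)\ge1/4$ satisfies*
$$J(\hat p)\ge\frac{U(w)}{18+2\log(1+V)}.$$

Part (i) is proved in Section 5, and parts (ii) and (iii) in Appendix A.5.

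## 4 Algorithm

To motivate the learner, suppose that $\Pi$ maximizes $\mathbb E_p[g\log\Pi]$ over mixtures of the models, where $g$ is a training weight. First-order optimality gives $\mathbb E_p[g\,p_\theta/\Pi]\le\mathbb E_pg$. Cauchy–Schwarz then gives
$$\Big(\int\sqrt{fg\,p\,p_\theta}\Big)^2\le\mathbb E_p[g]\,J(\Pi).$$
This bounds $J(\Pi)$ without identifying which model fits which target. The likelihood ratios may be unbounded, so we obtain a finite-sample version by a sequential update. It is the Soft-Bayes update of Orseau et al. (2017), a form of predictive recursion (Newton, 2002), with each step scaled by the weight of the example.

> **Algorithm 1.**
>
> **Input:** examples $x_1,\dots,x_n$, the values at these examples of a fixed function $g$ with range in $[0,1]$, and $\eta\in(0,1)$.
>
> 1. Let $\mu_1$ be uniform on $\Theta$.
> 2. For $t=1,\dots,n$, put $\Pi_t=\sum_\theta\mu_t(\theta)p_\theta$ and, with the convention $0/0=1$,
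> $$\mu_{t+1}(\theta)=\mu_t(\theta)\Big[1+\eta\,g(x_t)\Big(\frac{p_\theta(x_t)}{\Pi_t(x_t)}-1\Big)\Big].$$
>
> **Output:** $\hat p=\frac1n\sum_{t=1}^n\Pi_t$.

Each $\mu_t$ is a strictly positive probability vector, so the learner is proper.

**Lemma 2.** *With probability at least $1-\delta$, for every $\theta$,*
$$\Big(\int\sqrt{fg\,p\,p_\theta}\Big)^2\le\Big(\frac{\mathbb E_pg}{1-\eta}+\frac{\ell}{\eta n}\Big)\big(J(\hat p)+\eta\big).$$

The proof is in Appendix A.2. We also use the elementary inequality
$$\Big(\frac1{1-\eta}+z\Big)^{-1}\ge1-\eta-z\qquad(z\ge0).\tag{11}$$

*Proof of Theorem 2.* Here $n=m$, $g=f$ and $\ell/(\eta m)=2\eta$. Split the affinity as
$$\rho(p_\theta,p)=\int f\sqrt{p\,p_\theta}+\int(1-f)\sqrt{p\,p_\theta}.$$
Bound the first integral by Lemma 2 and the second by Cauchy–Schwarz:
$$\rho(p_\theta,p)\le\sqrt{\Big(\frac{J(p)}{1-\eta}+2\eta\Big)\big(J(\hat p)+\eta\big)}+\sqrt{\big(1-J(p)\big)\big(1-J(p_\theta)\big)}.$$
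Cauchy–Schwarz in $\mathbb R^2$ now gives
$$\rho(p_\theta,p)^2\le\Big(\frac1{1-\eta}+2\eta\Big)\big(J(\hat p)+\eta+1-J(p_\theta)\big).$$
By (11) and $\rho\le1$, the second factor is at least $\rho(p_\theta,p)^2-3\eta$. Since $4\eta=\sqrt{8\ell/m}$, this is (8).

For (9), use $J(p_\theta)\ge U(w)-H(p_\theta,q_w)$, followed by (3) and (4). ∎

**The inverse-rank learner.** Attach an independent uniform variable to each example to break ties between labels. Hold out $n=\lfloor m/2\rfloor$ examples, and let $\hat u(x)$ be the fraction of them that rank above $x$. Run Algorithm 1 on $n$ other examples, with
$$g=\frac{\gamma}{\hat u+2\gamma},\qquad\eta=\gamma.$$
Weights of this form were proposed by Tripp et al. (2020).

The linearity of the training weight in Theorem 2 is essential for weighted likelihood. Any fixed exponential weight, for example, loses order $\sqrt V$ even with infinite data.

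**Proposition 3.** *Let $G:[0,1]\to(0,\infty)$ be non-affine. There are $c>0$ and instances with a realized $w$ of arbitrarily small positive variance, such that the mixture maximizing $\mathbb E_p[G(f)\log\Pi]$ has $J(\Pi)\le U(w)-c\sqrt{V(w)}$.*

*Proof.* Choose three labels $y=(y_1,y_2,y_3)$ on which $G$ is not affine. The vectors $\mathbf 1$, $y$ and $G(y)$ are linearly independent. So some $z\perp\mathbf 1$ has $\langle z,y\rangle>0>\langle z,G(y)\rangle$.

Let $p$ be uniform on three designs with these labels. Take $w(y_i)=1+\epsilon z_i$ for small $\epsilon>0$, and the class $\{p,q_w\}$. The function $\alpha\mapsto\sum_iG(y_i)\log(1+\alpha\epsilon z_i)$ is concave with negative derivative at $0$, so $\Pi=p$. The loss is $\epsilon\langle z,y\rangle/3$, while $V(w)=\epsilon^2\|z\|^2/3$. ∎

## 5 A Toy Example

A penalty of order $V$ already arises when the learner must choose between no re-weighting and one mild increasing weight. For rational $s>1$, let $Z=(1+s)(1+s^2)$ and consider this table.

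| Region | Label | $Z\cdot P$ | $w_1$ | $w_2$ | $Z\cdot Q_2$ |
|---|---|---|---|---|---|
| 1 | $0$ | $s^2$ | $1$ | $1/s$ | $s$ |
| 1 | $1$ | $1$ | $1$ | $s^3$ | $s^3$ |
| 2 | $1/2$ | $s+s^3$ | $1$ | $1/s$ | $1+s^2$ |

Region 2 has value $1/2$ in both worlds. In world 1, good designs in region 1 are rarely observed because they are rare, and $v_1(1)=1/(1+s^2)$. In world 2, they are common but undersampled, and $v_2(1)=s^2/(1+s^2)$. The examples cannot distinguish these two explanations.

*Proof of Theorem 3(i).* We have $\bar v=1/2$ and $V(w_1)=0$, and
$$\frac{U(w_1)+U(w_2)}2-\bar v=\frac{(s-1)^2}{4(1+s^2)},\qquad V(w_2)=\frac{(s-1)^2(s^2+s+1)}s .$$
The second quantity divided by the first is $4(s+1/s)(s^2+s+1)$, which is less than $46$ for $1<s\le1.6$. On this interval, $V(w_2)$ increases continuously from $0$ to more than $1$.

Choose a rational $s$ with $0.95V\le V(w_2)\le V$. By Lemma 1, on some instance the learner falls short of the realized utility by at least $0.95V/46-\tau$. This exceeds $V/50$ when $\tau$ is small enough. Finally, $w_2(y)=1/s+2(s^3-1/s)(y-\frac12)_+$ is nondecreasing, at most $5$, and 7-Lipschitz. ∎

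## 6 Concluding Remarks

We close by relating these results to earlier work.

**Learned weights *vs.* predefined weights.** The closest work is Zhang et al. (2024), who introduced the joint learning problem studied here. Mandal et al. (2026) analyze diffusion sampling for a given tilt. Lyu et al. (2026) and Qian et al. (2026) study other notions of learnability in offline optimization. To our knowledge, the cost of choosing the weight function had not been determined, and Theorem 3 is the first optimality guarantee for the rank weights of Tripp et al. (2020). Our results are worst-case statements, so they are compatible with the gains from trained weights that Zhang et al. report on benchmarks.

**Weighted likelihood *vs.* importance sampling.** Weighting the likelihood by the reward goes back to Dayan and Hinton (1997). Ma et al. (2019) note that it needs no knowledge of the data distribution, and Aouali and Sakhi (2025) study its optimization properties. When the data density is known, importance weighting can compete with well-covered models without a persistent penalty (Gabbianelli et al., 2023). Theorems 1 and 2 identify the exact loss when it is unknown.

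The first-order condition in Section 4 is classical (Bell and Cover, 1980; Li and Barron, 1999). Chen et al. (2025) prove related coverage guarantees for unweighted maximum likelihood over convex classes. The device of hiding random structure in a domain too large for repeated observations is familiar from Robins and Ritov (1997) and Paninski (2008).

**Guarantees *vs.* certificates.** The leading terms of (1) can be computed from the examples, while the Hellinger term in (9) cannot. Algorithm 1 also needs likelihood ratios and takes time linear in $|\Theta|$. It therefore settles the statistical question, but it is not a training procedure for large networks. Whether score matching can attain (9) remains open, as do the exact constants for monotone weights.

## Appendix A. Proof of Technical Results

### A.1 Proof of Lemma 1

Fix a world $j$. Whatever $f$ is, the region–label pairs $(i_t,y_t)$ are independent with law $P$. Given these pairs and $f$, the designs are independent, and $x_t$ is uniform on a set of $NQ_j(y_t\mid i_t)\ge bN$ points. So, given the pairs, some design repeats with probability at most $m^2/(2bN)=\tau/8$.

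The law of $f$ is invariant under permutations within each region. After averaging over $f$, all tuples of distinct designs in the given regions are therefore equally likely. This proves (i).

For (ii), condition on a sample with distinct designs. Its likelihood under any consistent labeling is $\prod_tp_j(x_t)/w_j(y_t)$, which does not depend on the labeling. Hence the posterior of $f$ is uniform on the consistent labelings.

The labels in region $i$ sum to $Nv_j(i)$. By symmetry, every unobserved design in that region has posterior mean at most
$$\frac{Nv_j(i)}{N-m}\le v_j(i)+\frac{2m}N .$$
A proper learner outputs an observed design with probability at most $m/N$, and other learners receive no credit for doing so.

Let $\lambda_i$ be the probability that the output design lies in region $i$ when the examples follow the law in (i). Allow $\tau/8$ for repeated designs and $\tau/8$ for the change of law. The average value in world $j$ is then at most
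$$\sum_i\lambda_iv_j(i)+\frac{3m}N+\frac\tau4\ \le\ \sum_i\lambda_iv_j(i)+\tau .$$
Since $\lambda$ does not depend on $j$, averaging over $j$ proves (ii). ∎

### A.2 Proof of Lemma 2

The left side of the claim is deterministic, and the right side does not depend on $\theta$. It therefore suffices to treat one $\theta$ that maximizes the left side. Put
$$R_t=p_\theta/\Pi_t,\qquad D_t=1+\eta g(R_t-1)\ge1-\eta,\qquad e_t=\mathbb E_{x\sim p}\frac1{D_t(x)} .$$
These depend only on $x_1,\dots,x_{t-1}$. Thus $\prod_{t\le n}\big(e_tD_t(x_t)\big)^{-1}$ has mean one, and it is at most $1/\delta$ with probability at least $1-\delta$. The update rule gives
$$\prod_{t\le n}D_t(x_t)=\frac{\mu_{n+1}(\theta)}{\mu_1(\theta)}\le|\Theta|.$$
On that event, therefore, $\sum_t(1-e_t)\le\sum_t\log(1/e_t)\le\ell$. Since $1-e_t=\eta\,\mathbb E_p[g(R_t-1)/D_t]$, we obtain
$$\frac1n\sum_t\mathbb E_p\frac{gR_t}{D_t}\le\frac{\mathbb E_pg}{1-\eta}+\frac\ell{\eta n}.\tag{12}$$
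Also, $\Pi_tD_t=(1-\eta g)\Pi_t+\eta g\,p_\theta\le\Pi_t+\eta p_\theta$, so
$$\frac1n\sum_t\int f\,\Pi_tD_t\le J(\hat p)+\eta.\tag{13}$$
Finally, $fg\,p\,p_\theta=(p\,gR_t/D_t)(f\,\Pi_tD_t)$ pointwise, for every $t$. Cauchy–Schwarz over $(t,x)$, together with (12) and (13), proves the lemma. ∎

### A.3 Proof of Proposition 1

Run Algorithm 1 with $g=f\,w(f)/B$ and $\eta=\sqrt{B\ell/(2m)}$. Write $U=U(w)$ and $H=H(p_\theta,q_w)$. We may assume that $U>2H$. Then $\mathbb E_pg=U/B$, and
$$\sqrt B\int\sqrt{fg\,p\,p_\theta}=\int f\sqrt{q_wp_\theta}\ge U-H\sqrt U>0 .$$
The square of the last expression is at least $U(U-2H)$. Lemma 2 gives
$$U(U-2H)\le\Big(\frac U{1-\eta}+2\eta\Big)\big(J(\hat p)+\eta\big).$$
By (11), $J(\hat p)+\eta\ge(U-2H)(1-\eta-2\eta/U)\ge U-2H-3\eta$. Since $4\eta=\sqrt{8B\ell/m}$, the claim follows. ∎

### A.4 Proof of Proposition 2

Choose rationals $\zeta\in[\frac1{12\sqrt m},\frac1{10\sqrt m}]$ and $0<\epsilon<\zeta/6$. The construction (6) and the formulas (7) are valid for any positive rational region masses $a_i$ that sum to one.

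Take two regions with fixed labels $y_1,y_2$. For $j\in\{1,2\}$, build world $j$ from the table in which $a_j=\frac12+\zeta$ and $S=\{j\}$. Use a common $N$, and let the class consist of the two resulting models.

In world $j$, (7) gives $U(w)\ge1-2\epsilon$ and $V(w)/(1+V(w))\le\frac12-\zeta$. Both models are uniform within each region, so $J(\hat p)\le\hat p(\text{region }j)+\epsilon$. The inequality in the proposition therefore implies
$$\hat p(\text{region }j)\ge\frac12+\zeta-3\epsilon-\frac1{24\sqrt m}>\frac12 .$$
If it held with probability at least $3/4$ on every instance, the laws of the examples in the two worlds would be at total variation distance at least $1/2$.

On the other hand, the two laws described in Lemma 1(i) differ only in the distribution of the regions. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, their distance is at most
$$\sqrt{\frac m2\cdot\frac{4\zeta^2}{1/4-\zeta^2}}<0.3 .$$
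For large $N$, Lemma 1(i) gives a contradiction. ∎

### A.5 Proof of Theorem 3(ii) and (iii)

**Part (ii).** Let $k=\lfloor\log_{32}V\rfloor$ and $I=[k]$. Choose low labels $l_1<\dots<l_k$ in $[0,1/(4k)]$ and high labels $h_1<\dots<h_k$ in $[3/4,1]$. Before normalization, set
$$P(i,l_i)=2^{-i},\qquad P(i,h_i)=8^{-k}4^{-i},\qquad w_j(l_i)=2^{\,i-|i-j|},\qquad w_j(h_i)=8^k4^{\,i-|i-j|}.$$
The exponent $i-|i-j|=\min(2i-j,j)$ is nondecreasing in $i$. Also $w_j(l_k)=2^j\le8^k4^{2-j}=w_j(h_1)$. Hence every $w_j$ is nondecreasing.

The re-weighted masses of $(i,l_i)$ and $(i,h_i)$ are $2^{-|i-j|}$ and $4^{-|i-j|}$. Their total is at least $2$, while the total mass of $P$ is at most $1$. After normalization, $w_j\le32^k\le V$, and so $V(w_j)\le V$.

We have $\sum_i2^{-|i-j|}\le2\sum_i4^{-|i-j|}$. Indeed, the term $i=j$ leaves a surplus of $1$ on the right, the terms with $|i-j|=1$ balance, and the remaining terms on the left sum to at most $1$. The high labels therefore carry at least a third of $Q_j$, and $U(w_j)\ge1/4$.

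Finally,
$$v_j(i)\le\frac1{4k}+\frac1{1+2^{|i-j|}},\qquad\text{so}\qquad k\bar v\le\frac14+\frac12+2\sum_{r\ge1}2^{-r}=\frac{11}4 .$$
Take $\tau\le1/(4k)$ in Lemma 1. On some instance the learner's value is at most $3/k$. Since $k\ge\frac12\log_{32}V$, this is at most $21/\log V$.

**Part (iii).** Regard the tie-breaking variable as an extra coordinate of the design, uniform and independent under $p$ and under every model. This changes neither $J$ nor $H$. Let $u(x)$ be the probability that a fresh example ranks above $x$. Under $p$, the variable $u$ is uniform on $(0,1)$, and $f=y(u)$ almost surely for a nonincreasing function $y$.

By Massart (1990), the empirical distribution function of $n$ independent samples is uniformly within $\gamma$ of the true one, except with probability $2e^{-2n\gamma^2}\le\delta/2$. Condition on a held-out set for which $|\hat u-u|\le\gamma$. With $\Lambda=\log(1+1/\gamma)$,
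$$\frac\gamma{u+3\gamma}\le g\le\frac\gamma{u+\gamma},\qquad\mathbb E_pg\le\gamma\Lambda .$$

Apply Lemma 2 with failure probability $\delta/2$. The sample size condition gives $\log(2|\Theta|/\delta)/(\eta n)\le\gamma$. Also $\Lambda/(1-\gamma)\le\Lambda+1$ for $\gamma\le1/4$. Hence, using Cauchy–Schwarz for the second inequality,
$$\sqrt{\gamma(\Lambda+2)\big(J(\hat p)+\gamma\big)}\ \ge\ \int\sqrt{fg\,p\,p_\theta}\ \ge\ \mathbb E_p\sqrt{fg\,w(f)}-\sqrt{\gamma\Lambda}\,H(p_\theta,q_w).\tag{14}$$

We may assume that $U(w)>0$. Put $\varphi(u)=y(u)\,w(y(u))$ and $\Phi(u)=\int_0^u\varphi$, so that $\Phi(1)=U(w)$. Since $w$ is nondecreasing, $\varphi$ is nonincreasing and $\Phi(u)\ge u\varphi(u)$. Therefore
$$\frac{\mathbb E_p\sqrt{fg\,w(f)}}{\sqrt\gamma}\ge\int_0^1\sqrt{\frac{\varphi(u)}{u+3\gamma}}\,du\ge\int_{3\gamma}^1\sqrt{\frac{\varphi(u)}u}\,du\ge\int_{3\gamma}^1\frac{\varphi(u)}{\sqrt{\Phi(u)}}\,du=2\Big(\sqrt{U(w)}-\sqrt{\Phi(3\gamma)}\Big).$$
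Cauchy–Schwarz gives $\Phi(3\gamma)\le\sqrt{3\gamma(1+V(w))}$. Substituting into (14) proves (10).

For $\gamma=1/(768(1+V))$, the fourth root in (10) is at most $1/4\le\sqrt{U(w)}/2$. For a realized $w$, this gives $J(\hat p)+\gamma\ge U(w)/(\Lambda+2)$. Since $\Lambda\le\gamma^{-1/2}$, we have $\gamma(\Lambda+2)\le\sqrt\gamma+2\gamma\le1/8\le U(w)/2$. Finally, $\Lambda+2\le9+\log(1+V)$, which gives the last claim. ∎
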